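# Adaptive Stochastic MPC with Iterated-Logarithm Regret under Unknown Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic MPC (SMPC) for known linear systems with bounded i.i.d. noise of unknown distribution, one-step chance constraints on the state, and hard input constraints. Stamouli, Tsiamis, Morari and Pappas (2022) gave a recursively feasible adaptive scheme that is safe at all times with probability $1-\delta$, and left regret as an open problem. We give a scheme with the same guarantees whose state converges to a chosen convex set containing their limit set. We measure its regret against the best causal controller that knows the distribution, stays in this set, and is feasible for all noise realizations. If the noise does not concentrate near the boundary of its bounding box and has positive density at the relevant quantiles, the regret is at most $(2\lambda+o_P(1))\sqrt{2T\log\log T}$. Here $\lambda$ is a directional derivative of the optimal average cost in the risk levels. Among controllers that certify recursive feasibility, we prove a lower bound with the same constant. It holds for almost every distribution in a nonparametric family, and for all horizons outside a set of logarithmic density zero.

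## 1 Introduction

Stochastic MPC turns chance constraints into deterministic ones by subtracting a margin that depends on the noise distribution [Kouvaritakis et al., 2010; Lorenzen et al., 2017]. When this distribution is unknown, both the margins and the cost-to-go have to be learned while the system runs.

Margins have been learned from empirical distribution functions with per-step confidence [Santos et al., 2020] and by regression [Capone et al., 2023]. The closest work to ours is Stamouli et al. [2022], who combine tube-based MPC with Cantelli's inequality and time-uniform variance bounds. Their Theorem 2 establishes recursive feasibility, satisfaction of the chance constraints at all times with probability $1-\delta$, and convergence to a robust invariant set. It does not bound the regret, which can be linear (Section 6). The authors suggest quantile-based margins and pose the regret analysis as an open problem.

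Regret bounds in constrained control mostly concern unknown dynamics. They compare with linear controllers [Li et al., 2021; Hutchinson et al., 2026], truncated linear controllers [Schiffer and Janson, 2025], or an informed MPC scheme [Tranos and Proutiere, 2023]. The best of these rates is $\sqrt T$ up to powers of $\log T$. In our problem the dynamics are known, the distribution is nonparametric, and we seek the leading constant.

Our contributions are as follows.

i) We design an adaptive SMPC scheme that contains the guarantees of Stamouli et al. as a special case. Under a mild condition on the noise near the boundary of its bounding box, learning the cost-to-go adds only $o(\sqrt T)$ to its expected cost (Theorem 2).

ii) If the noise also has positive density at the relevant quantiles, the regret against all robustly feasible causal controllers that stay in a chosen convex set is at most $(2\lambda+o_P(1))\sqrt{2T\log\log T}$. We also treat irregular quantiles whose effect on the cost follows a power law (Theorem 2).

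iii) We match the leading term by a lower bound for controllers that certify recursive feasibility. It holds for almost every distribution and most horizons (Theorem 3). For systems that can recover from any state in one step, no certificate is needed.

Several of our tools are known. Iterated-logarithm confidence sequences for quantiles appear in Howard and Ramdas [2022]. Lower bounds for time-uniform estimation are due to Farrell [1964], Duchi and Haque [2024] and, for almost every parameter, Cheng and Zhang [2026]. The almost-everywhere formulation is in the tradition of Rissanen [1984]. To analyze the learned cost-to-go, we use the stability inequality of Bousquet et al. [2020] and a centering idea of Klochkov and Zhivotovskiy [2021]. See Wang et al. [2026] for other fast rates in learning stochastic control. Proofs are collected in Appendix A, and Appendix B gives an implementation by linear and quadratic programs.

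## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and fixed $x_0$. The noise is i.i.d. with law $\nu$ on $\mathcal W=\{w:\|w\|\le a_w\}$, where $\|\cdot\|$ is the maximum norm. We write $z=Ax+Bu$ and $z_t=Ax_t+Bu_t$. The $\sigma$-field $\mathcal F_t$ is generated by $w_0,\dots,w_{t-1}$ and any independent randomization. A controller is causal if $u_t$ is $\mathcal F_t$-measurable.

**Assumption 1.** $A$, $B$ and $a_w>0$ are known. Nothing else is known about $\nu$.

The input must lie in a polytope $\mathcal U$. The state must satisfy
$$\mathbb P\big(g_j^Tx_{t+1}\le h_j\mid\mathcal F_t\big)\ge1-\alpha_j,\qquad j=1,\dots,n_x,\tag{2}$$
where $g_j\neq0$ and $\alpha_j\in(0,1)$. This one-step conditional form is what the scheme of Stamouli et al. enforces. Let $\mathcal X=\{x:g_j^Tx\le h_j\ \forall j\}$. The stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$.

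The designer also chooses a compact convex set $\Omega$ to which the state must converge. If $\mathcal X$ is bounded, then (2) bounds the state, and a large $\Omega$ imposes no restriction.

Let $d(w)=a_w-\|w\|$. The next assumption is used only for the statements about cost.

**Assumption 2.** $\Lambda:=\mathbb E\,d(w_t)^{-\kappa}<\infty$ for some $\kappa\in(0,1]$.

**Remark 1.** The controller does not need $\kappa$ or $\Lambda$. Assumption 2 holds for every bounded density. It also holds for every law, discrete or not, when $a_w$ strictly overestimates the noise bound.

## 3 Robust Tube-based MPC

We recall tube-based MPC [Mayne et al., 2005], which we use only during an initial transient. For a vector $\theta\in\mathbb R^{n_x}$ of *levels*, consider the constraints
$$g_j^Tz\le h_j-\theta_j,\qquad j=1,\dots,n_x.\tag{3}$$
The robust levels are $\bar\theta_j=\|g_j\|_1a_w$. Inequalities between vectors are componentwise.

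Choose gains such that $A_{cl}=A+BK$ and $\bar A_{cl}=A+B\bar K$ are stable. Let $\mathcal E$ be the compact convex set with $\mathcal E=A_{cl}\mathcal E\oplus\mathcal W$, and put
$$\gamma_j=\max_{e\in\mathcal E}g_j^TA_{cl}e,\qquad \bar{\mathcal X}(\theta)=\{x:g_j^Tx\le h_j-\gamma_j-\theta_j\ \forall j\}.$$
Let $\bar{\mathcal X}_f(\theta)$ be the largest $\bar A_{cl}$-invariant subset of $\{x\in\bar{\mathcal X}(\theta):\bar Kx\in\mathcal U\ominus K\mathcal E\}$. Let $P$ solve $\bar A_{cl}^TP\bar A_{cl}-P=-Q-\bar K^TR\bar K$. The tube controller solves
$$\begin{aligned}J_t=\min\ &\bar x_N^TP\bar x_N+\sum_{i<N}\ell(\bar x_i,\bar u_i)\\ \text{s.t. }&\bar x_{i+1}=A\bar x_i+B\bar u_i\in\bar{\mathcal X}(\theta_t),\quad \bar u_i\in\mathcal U\ominus K\mathcal E\quad(0\le i<N),\\&\bar x_N\in\bar{\mathcal X}_f(\theta_t),\quad x_t\in\bar x_0\oplus\mathcal E.\end{aligned}\tag{4}$$
With minimizer $(\bar x_{i|t},\bar u_{i|t})$, it applies $u_t=K(x_t-\bar x_{0|t})+\bar u_{0|t}$. Then $u_t\in\mathcal U$ and $z_t\in\bar x_{1|t}\oplus A_{cl}\mathcal E$, so (3) holds at level $\theta_t$.

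If the levels do not increase, the shifted solution extended by the feedback $\bar K$ is feasible at time $t+1$ [Stamouli et al., 2022, Appendix A.4]. Consequently,
$$J_{t+1}\le J_t-\ell(\bar x_{0|t},\bar u_{0|t}).\tag{5}$$

## 4 Optimal Control under Known Noise Distribution

Our benchmark is the optimal controller for known $\nu$. Define the upper quantiles
$$q_j(a)=\min\{y:\nu(g_j^Tw>y)\le a\},\qquad 0<a<1,$$
and set $q_j(a)=\bar\theta_j$ for $a\le0$. For a vector $a$, write $q(a)=(q_j(a_j))_j$, and let $\theta^*=q(\alpha)$.

Call $\Gamma\subseteq\Omega\times\mathcal U$ *$\theta$-invariant* if each $(x,u)\in\Gamma$ satisfies (3) and $z\oplus\mathcal W$ lies in the projection of $\Gamma$ onto the state space.

**Lemma 1.** *Constraint (2) is equivalent to (3) with $z=z_t$ and $\theta=\theta^*$. There is a largest $\theta$-invariant set $\Gamma(\theta)$. It is compact and convex, and it grows as $\theta$ decreases.*

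*A controller that keeps $(x_t,u_t)\in\Omega\times\mathcal U$ and satisfies (3), at all times and for all noise realizations in $\mathcal W$, stays in $\Gamma(\theta)$. If $\operatorname{supp}\nu=\mathcal W$, the same holds with "almost surely" in place of "for all noise realizations".*

Let $\mathcal C(\theta)$ be the state projection of $\Gamma(\theta)$. Put $\bar\ell=\max_{\Omega\times\mathcal U}\ell$, $\Delta=\operatorname{diam}\Omega$ and $H=\bar\ell\Delta/\mathbb E\,d(w_t)$.

**Theorem 1 (Benchmark).** *Let Assumption 2 hold. For every $\theta$ with $\Gamma(\theta)\ne\emptyset$ there is $\rho(\theta)\in[0,\bar\ell]$ such that, for all $T$ and all initial states in $\mathcal C(\theta)$:*

- *every causal controller that stays in $\Gamma(\theta)$ has $\mathbb E\sum_{t<T}\ell(x_t,u_t)\ge T\rho(\theta)-H$;*
- *some such controller has $\mathbb E\sum_{t<T}\ell(x_t,u_t)\le T\rho(\theta)+2H$.*

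*The function $\rho$ is convex and nondecreasing.*

Up to a constant, $T\rho(\theta^*)$ is thus the optimal $T$-step cost under known $\nu$. We define the regret by
$$R_T=\sum_{t<T}\ell(x_t,u_t)-T\rho(\theta^*).\tag{6}$$

Suppose that $\Gamma(\bar\theta)\neq\emptyset$, and let $\sigma_j=\sqrt{\alpha_j(1-\alpha_j)}$. The cost of lowering the risk levels by $s\sigma$ is
$$\varphi(s)=\rho\big(q(\alpha-s\sigma)\big)-\rho(\theta^*).\tag{7}$$

**Assumption 3.** $\varphi(s)=(\lambda+o(1))s^b$ as $s\downarrow0$, for some $\lambda\ge0$ and $b\in[0,1]$.

**Remark 2 (The regular case).** Suppose that the distribution function of each $g_j^Tw$ has a derivative $f_j>0$ at $\theta_j^*$. This holds, for example, if $\nu$ has a continuous positive density on $\mathcal W$. Then $\theta_j^*<\bar\theta_j$ and $q_j(\alpha_j-s)=\theta_j^*+s/f_j+o(s)$. The convex function $\rho$ is finite near $\theta^*$, hence Lipschitz and directionally differentiable there. So Assumption 3 holds with
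$$b=1,\qquad\lambda=\rho'\big(\theta^*;(\sigma_j/f_j)_j\big).\tag{8}$$

## 5 Adaptive SMPC under Unknown Noise Distribution

The noise samples are observed through $w_t=x_{t+1}-z_t$. We work in epochs $[t_k,t_{k+1})$, where
$$t_0=0,\qquad t_1=1,\qquad t_{k+1}=t_k+\lceil t_k/\log(k+2)\rceil\quad(k\ge1).$$
Let $M_k=t_k-t_{k-1}$. In epoch $k$, the first $t_{k-1}$ samples determine the levels, and the next $M_k$ samples determine the prediction model.

For $k\ge1$ set
$$\delta_k=\frac{\delta}{n_x}\Big(\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)}\Big).$$
Let $r_{kj}$ be the largest $r\in\{0,\dots,t_{k-1}\}$ with $\mathbb P(\mathrm{Bin}(t_{k-1},\alpha_j)<r)\le\delta_k$. Let $Y_{kj}$ be the $r_{kj}$-th largest of the numbers $g_j^Tw_i$, $i<t_{k-1}$, with $Y_{kj}=\bar\theta_j$ if $r_{kj}=0$. The levels are
$$\theta^0=\bar\theta,\qquad\theta^k_j=\min\{\theta_j^{k-1},Y_{kj}\},\qquad\theta_t=\theta^k\ \text{ for }t_k\le t<t_{k+1}.\tag{9}$$
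For $t\ge16$, write $s_t=\sqrt{2\log\log t/t}$.

**Lemma 2.** *With probability at least $1-\delta$, $\theta^k\ge\theta^*$ for all $k$. Moreover, on an enlarged probability space there are random variables $\zeta_k\ge0$ such that $\theta^k\le q(\alpha-\zeta_k\sigma)$ and $\mathbb E(\zeta_k/s_{t_k}-1)_+\to0$.*

Let $\hat\nu_k$ be the empirical law of $w_{t_{k-1}},\dots,w_{t_k-1}$. For $k=0$, use the point mass at $0$ and $M_0=1$. Define
$$\beta_k=\max\{1/2,\ 1-M_k^{-1/2}\log^3(M_k+1)\},$$
and let $N_k$ be the least integer with $\beta_k^{N_k}\le(1-\beta_k)/M_k$. At time $t$ in epoch $k$, consider
$$\begin{aligned}\min\ &\mathbb E\sum_{i<N_k}\beta_k^i\,\ell(x_{i|t},u_{i|t})\\ \text{s.t. }&x_{0|t}=x_t,\quad x_{i+1|t}=Ax_{i|t}+Bu_{i|t}+\hat w_i,\quad(x_{i|t},u_{i|t})\in\Gamma(\theta^k).\end{aligned}\tag{10}$$
Here the $\hat w_i$ are i.i.d. with law $\hat\nu_k$, and $u_{i|t}$ may depend on $\hat w_0,\dots,\hat w_{i-1}$. This is a convex program on a finite scenario tree. The discount limits the influence of any single sample.

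Let $\tau$ be the first time at which $x_t\in\mathcal C(\theta_t)$. **The scheme** applies the tube controller (4) for $t<\tau$, and the first input of (10) for $t\ge\tau$.

**Theorem 2 (Adaptive SMPC).** *Fix $\delta\in(0,1)$. Suppose that either*

*(a) $x_0\in\mathcal C(\bar\theta)$, or*

*(b) problem (4) is feasible at $t=0$ and $\mathcal E\subseteq\Omega$.*

*Then the following hold.*

*i) For every noise realization, the scheme is feasible at all times, $u_t\in\mathcal U$, and $\operatorname{dist}(x_t,\Omega)\to0$.*

*ii) For every $\nu$, with probability at least $1-\delta$, (2) holds for all $t\ge0$.*

*iii) Under Assumption 2, $\mathbb E\tau<\infty$. Moreover, $\Xi_T=\sum_{t<T}\big(\ell(x_t,u_t)-\rho(\theta_t)\big)$ satisfies*
$$\mathbb E\,\Xi_T\le C\sqrt{T/\log T},\qquad\mathbb E|\Xi_T|\le C\sqrt T\qquad(T\ge2),\tag{11}$$
*with $C$ independent of $T$ and $\delta$.*

*iv) Under Assumptions 2 and 3,*
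$$\mathbb E\Big(\frac{R_T}{Ts_T^b}-\frac{\lambda}{1-b/2}\Big)_+\to0.\tag{12}$$
*In the regular case (8), this gives $R_T\le(2\lambda+o_P(1))\sqrt{2T\log\log T}$.*

**Remark 3.** With $\Omega=\mathcal E$ and hypothesis (b), parts i) and ii) are the guarantees of Theorem 2 of Stamouli et al., under the same feasibility hypothesis. In that case $\Omega\subseteq\mathcal X$, so $\Gamma(\theta)=\Gamma(\bar\theta)$ for all $\theta\le\bar\theta$, and (11) gives $\mathbb ER_T\le C\sqrt{T/\log T}$. Convergence to $\mathcal E$ therefore leaves the admissible risk unused in steady state. A larger $\Omega$ lets the controller use it.

We now show that the constant in (12) cannot be improved. Call a causal controller *certified* if it reports $\mathcal F_t$-measurable levels $\theta_t$ such that, almost surely, $(x_t,u_t)\in\Gamma(\theta_t)$ for all large $t$. This means that it could maintain its current levels forever, whatever the noise. Our scheme is certified under Assumption 2. So is that of Stamouli et al. when $\Omega$ is large. The *safe event* is
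$$\mathcal S=\{\theta_t\ge\theta^*\text{ for all }t\}.$$

A controller can be tailored to a single distribution, so we consider a family around an arbitrary law $\nu_0$. Let $\psi_1,\psi_2,\dots$ be the nonconstant monomials in $w$, centered under $\nu_0$. Multiply them by any positive constants for which $\sum_i\sup_{\mathcal W}|\psi_i|\le1/2$. Define
$$\nu_\eta=\Big(1+\sum_i\eta_i\psi_i\Big)\nu_0,\qquad\eta\in[-1,1]^{\mathbb N},$$
and let $\mu$ be the product of the uniform laws on $[-1,1]$.

**Theorem 3 (Lower bound).** *Let $\Gamma(\bar\theta)\ne\emptyset$, and let $\nu_0$ satisfy Assumption 2. Fix a controller that is certified under every $\nu_\eta$. For $\mu$-almost every $\eta$, if $\nu_\eta$ satisfies Assumption 3, then for all $\varepsilon>0$,*
$$\lim_{\bar T\to\infty}\frac1{\log\bar T}\sum_{T=16}^{\bar T}\frac1T\,\mathbb P_\eta\Big(\mathcal S\cap\Big\{\frac{R_T}{Ts_T^b}\le\frac{\lambda}{1-b/2}-\varepsilon\Big\}\Big)=0.\tag{13}$$
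*Here $\mathcal S$, $R_T$, $\lambda$ and $b$ refer to $\nu_\eta$.*

Thus, if $\mathbb P_\eta(\mathcal S)\ge1-\delta$, the normalized regret exceeds $\lambda/(1-b/2)-\varepsilon$ with probability at least $1-\delta-o(1)$, along horizons of logarithmic density one. The constant does not depend on $\delta$. If $\nu_0$ has a continuous positive density on $\mathcal W$, then every $\nu_\eta$ is regular.

**Remark 4 (When no certificate is needed).** Suppose that every $x\in\Omega$ admits $u\in\mathcal U$ with $z\oplus\mathcal W\subseteq\mathcal X\cap\Omega$. Then $\mathcal C(\bar\theta)=\Omega$. Every controller that keeps $(x_t,u_t)\in\Omega\times\mathcal U$ for all realizations is then certified by the levels $\theta_{t,j}=\min\{\bar\theta_j,h_j-g_j^Tz_t\}$. With these levels, $\mathcal S$ is exactly the event that (2) holds at all times.

## 6 Case Study: Scalar Integrator

Let $x_{t+1}=x_t+u_t+w_t$, with $x_0=0$ and $w_t$ uniform on $[-1,1]$. Take $Q=R=1$, $\mathcal U=\Omega=[-3,3]$, $\mathcal X=[-1,1]$ and $\alpha_1=\alpha_2=1/20$. Remarks 2 and 4 apply. Let $F(c)=\rho(1-c,1-c)$ be the optimal average cost under $|z|\le c$. The benchmark is $F(1/10)$.

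We need three estimates.

- If $c=0$, then $x_t=w_{t-1}=-u_t$ for $t\ge1$, so $F(0)=2/3$.
- The feedback $z=2x/5$ keeps $|z|\le2/3$ and has average cost $34/63$, so $F(2/3)\le34/63$.
- For $t\ge1$, we have $\mathbb Ex_t^2\ge1/3$ and $\mathbb Eu_t^2\ge1/3-2\mathbb E[z_tw_{t-1}]\ge1/3-c$. Hence $F(c)\ge2/3-c$.

By convexity, $F(1/10)\le2/3-2/105$, and the left derivative of $F$ at $1/10$ lies in $[-1,-1/21]$. Since $q_j(a)=1-2a$, we obtain $2\sigma_1/21\le\lambda\le2\sigma_1$. The leading term in Theorems 2 and 3 is therefore positive.

The scheme of Stamouli et al. requires $\mathcal E\subseteq\mathcal X$, which forces $K=-1$. It then produces $z_t=0$ for all $t$. Its average cost is $2/3$, so its regret is at least $(2/105-o(1))T$ almost surely.

## 7 Conclusion and Future Work

Under the stated conditions, we have determined the leading term of the regret of time-uniformly safe SMPC. It comes entirely from the confidence margins, while learning the rest of the distribution is of lower order.

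The constant is asymptotic, and lower-order terms may dominate at practical horizons. The implementation in Appendix B is polynomial in time but exponential in the state dimension. Reducing this dependence, and treating unknown dynamics, are natural next steps.

## Appendix A. Proofs

Constants $C$ may depend on the problem data and on $\nu$. They never depend on the level, the sample size, the horizon or $\delta$. We write $\ell_t=\ell(x_t,u_t)$ and $\operatorname{osc}V=\sup V-\inf V$. For a law $\pi$ on $\mathcal W$, let $\pi V(z)=\int V(z+w)\,\pi(dw)$ and $\pi(d)=\int d(w)\,\pi(dw)$.

### A.1 Proof of Lemma 1

Since $w_t$ is independent of $\mathcal F_t$, the conditional violation probability is $\nu(g_j^Tw>h_j-g_j^Tz_t)$. It is at most $\alpha_j$ exactly when $h_j-g_j^Tz_t\ge\theta_j^*$.

Unions of $\theta$-invariant sets are $\theta$-invariant. So are their closed convex hulls, because the dynamics are affine and $\Omega\times\mathcal U$ is compact and convex. Hence $\Gamma(\theta)$ exists and is compact and convex. Monotonicity follows from (3).

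If a controller meets the constraints for all realizations, the set of all pairs it can produce is $\theta$-invariant. If $\operatorname{supp}\nu=\mathcal W$ and it meets them almost surely, consider the union over $t$ of the supports of the laws of $(x_t,u_t)$. This set is $\theta$-invariant, by independence of $w_t$ and compactness. ∎

### A.2 Proof of Theorem 1

Fix $\theta$ with $\Gamma=\Gamma(\theta)\neq\emptyset$, and let $\mathcal C=\mathcal C(\theta)$. The set $\mathcal Z=\{Ax+Bu:(x,u)\in\Gamma\}$ is convex, and $\mathcal Z\oplus\mathcal W\subseteq\mathcal C$. For $\beta\in[0,1)$, define
$$(\mathcal T_\pi V)(x)=\min_{u:(x,u)\in\Gamma}\{\ell(x,u)+\beta\,\pi V(z)\}.$$
This is a monotone $\beta$-contraction on the bounded, nonnegative, lower semicontinuous convex functions on $\mathcal C$. Let $V_\pi$ be its fixed point. Minimizers are unique because $R\succ0$. Measurability in the level and the samples follows from value iteration.

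**Lemma 3.**

*(a) If $V$ is bounded and convex on $\mathcal C$, then for $z,z'\in\mathcal Z$ and $d(w)>0$,*
$$|V(z+w)-V(z'+w)|\le\min\{1,\|z-z'\|/d(w)\}\operatorname{osc}V.$$

*(b) $\operatorname{osc}V_\pi\le\bar\ell\Delta/\pi(d)$, for every $\beta$.*

*(c) $\sup|V_\pi-V_{\pi'}|\le\mathrm{TV}(\pi,\pi')\operatorname{osc}V_\pi/(1-\beta)$.*

*Proof.* Let $x=z+w$ and $y\in\mathcal C\setminus\{x\}$. The point $y'=x+d(w)(x-y)/\|x-y\|$ lies in $z\oplus\mathcal W\subseteq\mathcal C$, and $x$ lies between $y$ and $y'$. By convexity,
$$V(x)-V(y)\le\frac{\|x-y\|}{\|x-y\|+d(w)}\operatorname{osc}V.\tag{14}$$
This proves (a).

The denominator in (14) equals $\|y'-y\|\le\Delta$. Hence $V(z+w)\le\inf V+(1-d(w)/\Delta)\operatorname{osc}V$, and the fixed point equation gives
$$\sup V_\pi\le\bar\ell+\inf V_\pi+(1-\pi(d)/\Delta)\operatorname{osc}V_\pi.$$
This is (b).

Part (c) follows from contraction and $|\pi V_\pi-\pi'V_\pi|\le\mathrm{TV}(\pi,\pi')\operatorname{osc}V_\pi$. ∎

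We now use the standard vanishing-discount argument. Let $V=V_\nu$, so that $\operatorname{osc}V\le H$. Put $m_\beta^-=(1-\beta)\inf V$ and $m^+_\beta=(1-\beta)\sup V$. For $(x,u)\in\Gamma$,
$$\ell(x,u)+\nu V(z)-V(x)\ge(1-\beta)\,\nu V(z),$$
with equality for the minimizing input. Summing along trajectories, every controller in $\Gamma$ has expected cost at least $Tm_\beta^--H$. The minimizing controller has expected cost at most $Tm_\beta^++H$.

Letting $T\to\infty$ shows that $m_\beta^-\le m_{\beta'}^+$ for all $\beta,\beta'$. Define $\rho=\sup_\beta m^-_\beta$. Then
$$m_\beta^-\le\rho\le m_\beta^+\le m_\beta^-+(1-\beta)H.$$
The lower cost bound follows, and $\beta=1-1/T$ gives the upper one. For later use, this choice of $\beta$ also gives
$$\ell(x,u)-\rho(\theta)\ge V(x)-\nu V(z)-H/T\qquad\text{on }\Gamma(\theta).\tag{15}$$

Monotonicity of $\rho$ follows from that of $\Gamma$. For convexity, run near-optimal controllers for two levels on the same noise. A convex combination of the two trajectories obeys (1). It stays in the corresponding combination of the two invariant sets, which is invariant for the combined level. Use convexity of $\ell$, divide by $T$, and let $T\to\infty$. ∎

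### A.3 Proof of Lemma 2

We have $\nu(g_j^Tw\ge\theta_j^*)\ge\alpha_j$. If $Y_{kj}<\theta_j^*$, then fewer than $r_{kj}$ samples satisfy $g_j^Tw_i\ge\theta^*_j$. This has probability at most $\delta_k$. Since $n_x\sum_k\delta_k=\delta$, the first claim follows.

The epoch recursion gives $\log t_k\sim k/\log k$. Therefore
$$t_{k+1}\sim t_k,\qquad M_k\sim t_k/\log k,\qquad\log(1/\delta_k)\sim\log k\sim\log\log t_k.\tag{16}$$

On an enlarged space, write $g_j^Tw_i=q_j(U_{ij})$, where for each $j$ the $U_{ij}$ are i.i.d. uniform on $(0,1)$. Let $L=t_{k-1}$. Let $B_{kj}$ be the $r_{kj}$-th smallest of the $U_{ij}$, $i<L$, with $B_{kj}=0$ if $r_{kj}=0$. Then $Y_{kj}=q_j(B_{kj})$, so
$$\zeta_k=\max_j(\alpha_j-B_{kj})_+/\sigma_j$$
satisfies $\theta^k\le q(\alpha-\zeta_k\sigma)$.

With $y=\log(1/\delta_k)$, Bernstein's inequality gives $r_{kj}\ge L\alpha_j-\sigma_j\sqrt{2Ly}-y-1$. The variable $B_{kj}$ has mean $r_{kj}/(L+1)$ and variance at most $1/L$. By (16),
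$$\zeta_k\le(1+o(1))s_{t_k}+\sum_j|B_{kj}-\mathbb EB_{kj}|/\sigma_j.$$
The sum has expectation $O(t_k^{-1/2})=o(s_{t_k})$. ∎

### A.4 Proof of Theorem 2

The difficulty lies in part iii). A model error of order $M_k^{-1/2}$ times a power of $\log M_k$ would exceed the margin $s_{t_k}$. We show that only local increments of this error matter, and that they are smaller.

We use the following case of the main moment bound of Bousquet et al. [2020, Theorem 4]. Let $X_1,\dots,X_M$ be independent, and let $f_1,\dots,f_M$ be functions of them with
$$\mathbb E[f_i\mid X_i]=0,\qquad\mathbb E[f_i\mid (X_l)_{l\ne i}]=0.$$
Suppose that changing one $X_l$, $l\neq i$, changes $f_i$ by at most $c$. Then for $p\ge2$,
$$\Big\|\frac1M\sum_if_i\Big\|_{L^p}\le12\sqrt2\,p\,c\,\lceil\log_2M\rceil.\tag{17}$$

Fix a level $\theta\le\bar\theta$. Let $\hat\nu$ be the empirical law of $M\ge2$ independent samples, and define $\beta$ from $M$ as in Section 5. Put
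$$\hat V=V_{\hat\nu},\qquad\xi=\nu\hat V-\beta\hat\nu\hat V,\qquad r=M^{-1/8},\qquad\mathcal G=\{\hat\nu(d)\ge\nu(d)/2\},$$
$$\omega=\sup\{|\xi(z)-\xi(z')|:z,z'\in\mathcal Z,\ \|z-z'\|\le r\}.$$

**Lemma 4.** *Under Assumption 2, $\mathbb P(\mathcal G^c)\le C/M$ and $\|\omega\mathbf 1_{\mathcal G}\|_{L^2}\le C/(\sqrt M\log M)$.*

*Proof.* The first bound follows from Chebyshev's inequality. For the second we may assume that $M$ is large, since $\omega\le4H$ on $\mathcal G$.

*A stable surrogate.* Let $\tilde\nu$ be the mixture of $\hat\nu$ and the point mass at $0$ in which the point mass has weight $(\nu(d)/2-\hat\nu(d))_+/a_w$. Then $\tilde\nu=\hat\nu$ on $\mathcal G$, and always
$$\tilde\nu(d)\ge\max\{\hat\nu(d),\ \nu(d)/2-\hat\nu(d)\}\ge\nu(d)/4.$$
Changing one sample changes $\tilde\nu$ by at most $2/M$ in total variation. By Lemma 3, $\tilde V=V_{\tilde\nu}$ has oscillation at most $4H$, and changing one sample changes $\tilde V$ uniformly by at most
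$$\varsigma=\frac{8H}{(1-\beta)M}.$$
The deterministic function $\bar V=\mathbb E\tilde V$ is convex, with oscillation at most $4H$. On $\mathcal G$, the function $\xi$ coincides with
$$\tilde\xi:=\nu\tilde V-\beta\hat\nu\tilde V=(1-\beta)\nu\tilde V+\beta(\nu-\hat\nu)\bar V+\beta(\nu-\hat\nu)(\tilde V-\bar V).\tag{18}$$

*Reduction to a net.* By Assumption 2, the first two moments of $\min\{1,y/d(w)\}$ are at most $\Lambda y^\kappa$. Let $\mathcal N\subseteq\mathcal Z$ be an $M^{-2/\kappa}$-net with $\log|\mathcal N|\le C\log M$. By Lemma 3(a), the largest change of $\tilde\xi$ between a point and its nearest net point has $L^2$ norm at most $8H\sqrt\Lambda/M$. It remains to bound the increments of the three terms in (18) over pairs of net points at distance at most $3r$.

*First term.* Its increments are at most $4H\Lambda(3r)^\kappa(1-\beta)$.

*Second term.* Each increment is a centered average of i.i.d. variables bounded by $4H$, with second moment at most $16H^2\Lambda(3r)^\kappa$. By Bernstein's inequality and a union bound, the largest increment has $L^2$ norm at most
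$$C\big(\sqrt{r^\kappa\log M/M}+\log M/M\big).$$

*Third term.* Fix $z\in\mathcal N$, and put
$$U_i=\mathbb E[\tilde V\mid(w_l)_{l\ne i}]-\bar V,\qquad f_i=U_i(z+w_i)-\nu U_i(z).$$
The random function $U_i$ is independent of $w_i$ and has mean zero at every point. Hence both centering conditions for (17) hold, and we may take $c=2\varsigma$. Also, $(\hat\nu-\nu)(\tilde V-\bar V)(z)$ differs from $M^{-1}\sum_if_i$ by at most $2\varsigma$.

Apply (17) with $p=2+\log|\mathcal N|$, so that $|\mathcal N|^{1/p}\le e$. The maximum absolute value of the third term over $\mathcal N$ then has $L^2$ norm at most
$$C\varsigma\log^2M\le C/(\sqrt M\log M).$$
All the other contributions are $O(M^{-1/2-\kappa/16}\log^3M)$, which is smaller. ∎

**Lemma 5.** *Condition on samples for which $\mathcal G$ holds. Run the controller (10) for $L$ steps from any state in $\mathcal C(\theta)$, with fresh noise. Then*
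$$\mathbb E\sum_{t<L}\ell_t-L\rho(\theta)\le C+CL\big(\omega+\omega^2/r^2+1/M\big).$$

*Proof.* Write $\rho=\rho(\theta)$. Let $(x_t^*,u_t^*)$ be a trajectory from Theorem 1 with expected cost at most $L\rho+2H$, driven by the same noise. Let $\ell_t^*$ be its stage cost. Define $D\ge0$ by
$$LD=\mathbb E\sum_{t<L}\ell_t-L\rho+4H.$$

*The two trajectories are close.* Their midpoint is a causal trajectory in $\Gamma(\theta)$, so its expected cost is at least $L\rho-H$. Its stage cost is
$$\tfrac12\ell_t+\tfrac12\ell_t^*-\tfrac14\ell(x_t-x_t^*,u_t-u_t^*).$$
Hence $\mathbb E\sum_{t<L}\ell(x_t-x_t^*,u_t-u_t^*)\le2LD$. Since $Q,R\succ0$,
$$\frac1L\,\mathbb E\sum_{t<L}\|z_t-z_t^*\|\le C\sqrt D.\tag{19}$$

*The costs differ by increments of $\xi$.* By dynamic programming, the first input of (10) minimizes $\ell+\beta\hat\nu(\mathcal T_{\hat\nu}^{N_k-1}0)$. Moreover, $0\le\hat V-\mathcal T_{\hat\nu}^i0\le\beta^i\bar\ell/(1-\beta)$. The choice of $N_k$ and the fixed point equation therefore give
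$$\ell_t+\beta\hat\nu\hat V(z_t)\le\hat V(x_t)+\bar\ell/M,\qquad\ell_t^*+\beta\hat\nu\hat V(z_t^*)\ge\hat V(x_t^*).\tag{20}$$
Substitute $\beta\hat\nu\hat V=\nu\hat V-\xi$, take expectations and sum over $t$. The values of $\hat V$ telescope, and $\operatorname{osc}\hat V\le2H$. Thus
$$D\le\frac1L\,\mathbb E\sum_{t<L}\big(\xi(z_t)-\xi(z_t^*)\big)+\frac{\bar\ell}M+\frac{10H}L.$$

Since $\mathcal Z$ is convex, subdividing a segment gives $|\xi(z)-\xi(z')|\le\omega(1+\|z-z'\|/r)$. Together with (19),
$$D\le\omega+C\omega\sqrt D/r+\bar\ell/M+10H/L.$$
The claim follows from $C\omega\sqrt D/r\le D/2+C^2\omega^2/(2r^2)$. ∎

**Parts i) and ii).** If $x_t\in\mathcal C(\theta_t)$, invariance makes (10) feasible and gives $x_{t+1}\in\mathcal C(\theta_t)\subseteq\mathcal C(\theta_{t+1})\subseteq\Omega$. This covers all $t\ge\tau$, and $\tau=0$ under (a).

Under (b), the tube controller is feasible before $\tau$ by Section 3. If $\tau=\infty$, then (5) gives $\bar x_{0|t}\to0$. The state then converges to $\mathcal E\subseteq\Omega$.

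In both modes, $u_t\in\mathcal U$ and (3) holds at level $\theta_t$. Lemmas 1 and 2 now give ii).

**Part iii).** We first bound $\mathbb E\tau$ under (b). The terminal set is nonempty and $\bar A_{cl}$ is stable, so $0\in\bar{\mathcal X}(\bar\theta)$ and $K\mathcal E\subseteq\mathcal U$. Hence $\{(e,Ke):e\in\mathcal E\}$ is $\bar\theta$-invariant, and $\mathcal E\subseteq\mathcal C(\bar\theta)$.

Choose $d_0>0$ with $p_0=\nu(d\ge d_0)>0$. By (5), the number of times $t<\tau$ with $\|\bar x_{1|t}\|>d_0$ is at most $CJ_0/d_0^2$. At any other time $t<\tau$, the event $d(w_t)\ge d_0$ implies $\bar x_{1|t}+w_t\in\mathcal W$, and hence $x_{t+1}\in\mathcal E$. Therefore
$$\mathbb E\tau\le CJ_0/d_0^2+1/p_0.$$
By (5), the stage costs before $\tau$ are bounded. These steps contribute $O(1)$ to both expectations in (11).

In epoch $k$, the samples defining $\hat\nu_k$ are independent of $\theta^k$. Apply Lemma 5 from the stopping time $\max\{\tau,t_k\}$, and then Lemma 4 conditionally on $\theta^k$. On $\mathcal G^c$, use $\ell_t\le\bar\ell$. The expected contribution of the epoch to $\Xi_T$ is at most $C$, plus $C/(\sqrt{M_k}\log M_k)$ per step.

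By (16), the per-step term is $O(1/\sqrt{t\log t})$ for $t$ in epoch $k$. The number of epochs before $T$ is $K_T=O(\log T\log\log T)$. Summing proves the first bound in (11).

For the second bound, let $V^k$ be the function in (15) for the level $\theta^k$. For $t$ in epoch $k$, put
$$D_t=\mathbf 1_{\{t\ge\tau\}}\big(V^k(x_{t+1})-\nu V^k(z_t)\big).$$
These are martingale differences bounded by $H$. Summing (15) gives
$$\Xi_T\ge\sum_{t<T}D_t-(K_T+1)H-\bar\ell\tau.$$
So $\mathbb E(\Xi_T)_-\le C\sqrt T$. Now use $\mathbb E|\Xi_T|=\mathbb E\Xi_T+2\mathbb E(\Xi_T)_-$.

**Part iv).** Let $k(t)$ be the epoch containing $t$. By Lemma 2 and monotonicity of $\rho$,
$$R_T\le\Xi_T+\sum_{t<T}\varphi(\zeta_{k(t)}).$$
The variables $X_k=\max\{1,\zeta_k/s_{t_k}\}$ tend to $1$ in $L^1$. Since $\varphi$ is bounded, Assumption 3 gives $\varphi(s)\le Cs^b$ for all $s>0$. Thus $\varphi(s_{t_k}X_k)/s_{t_k}^b$ is dominated by $CX_k$ and tends to $\lambda$ in probability, hence in $L^1$. As $\varphi$ is nondecreasing,
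$$\mathbb E\big(\varphi(\zeta_k)-\lambda s_{t_k}^b\big)_+=o(s_{t_k}^b).$$
Finally, $s_{t_{k(t)}}\sim s_t$, $\sum_{16\le t<T}s_t^b\sim Ts_T^b/(1-b/2)$, and $\sqrt T=o(Ts_T^b)$. Together with (11), this proves (12). ∎

### A.5 Proof of Theorem 3

Call a nonnegative sequence $(p_t)$ *negligible* if $\sum_{t\le\bar T}p_t/t=o(\log\bar T)$. Fix a constraint $j$ and suppress its index. Put
$$G_\eta(y)=\nu_\eta(g^Tw>y),\qquad\underline\theta_t=\min_{i\le t}\theta_i.$$
The next lemma says that a valid level is rarely closer to the true quantile than the iterated-logarithm margin.

**Lemma 6.** *For $\mu$-almost every $\eta$ and all $\epsilon\in(0,1)$, the $\mathbb P_\eta$-probabilities of*
$$\mathcal A_t=\{\alpha-(1-\epsilon)\sigma s_t<G_\eta(\underline\theta_t)\le\alpha\}$$
*form a negligible sequence.*

*Proof.* For a parameter $\eta'$, a constant $c\in(0,1)$ and $t\ge16$, let
$$\mathcal B_t(\eta',c)=\{cs_t\le G_{\eta'}(\underline\theta_t)-\alpha\le s_t\}.$$
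The sequence $G_{\eta'}(\underline\theta_t)$ is nondecreasing. So if $\mathcal B_t$ and $\mathcal B_{t'}$ both occur with $t<t'$, then $cs_t\le s_{t'}$. Since $t^{1/4}s_t$ decreases for $t\ge16$, this forces $t'\le t/c^4$. Hence, on every path,
$$\sum_{t\ge16}t^{-1}\mathbf 1_{\mathcal B_t(\eta',c)}\le1+4\log(1/c).$$
Integrate this with respect to $\mathbb P_{\eta'}$ and $\mu(d\eta')$.

Let $v$ be a finitely supported rational sequence. In the $t$-th term, substitute $\eta'=\eta+s_tv$. This translation preserves $\mu$ as long as it stays in the cube. It follows that for $\mu$-almost every $\eta$, for all such $v$ and all rational $c$,
$$\sum_t\frac1t\,\mathbb P_{\eta+s_tv}\big(\mathcal B_t(\eta+s_tv,c)\big)<\infty,\tag{21}$$
where parameters outside the cube are omitted. Fix such an $\eta$ with all $|\eta_i|<1$. Only finitely many terms are then omitted.

If $G_\eta(\theta^*)<\alpha$, then $\mathcal A_t$ is empty for large $t$, because $\underline\theta_t\ge\theta^*$ on $\mathcal A_t$. So assume that $G_\eta(\theta^*)=\alpha$. Then
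$$\chi=(\mathbf 1\{g^Tw>\theta^*\}-\alpha)/\sigma$$
has mean $0$ and norm $1$ in $L^2(\nu_\eta)$.

The $\psi_i$ span a dense subspace of the centered functions in $L^2(\nu_0)$, and $d\nu_\eta/d\nu_0\in[1/2,3/2]$. We can therefore choose $v$ so that the bounded, $\nu_\eta$-centered function
$$f=\frac{\sum_iv_i\psi_i}{d\nu_\eta/d\nu_0}\qquad\text{satisfies}\qquad\|f-(1-\epsilon/2)\chi\|_{L^2(\nu_\eta)}\le\epsilon\sigma/8.$$
Then $\nu_{\eta+sv}=(1+sf)\nu_\eta$ and $\|f\|_{L^2(\nu_\eta)}<1$. By the Cauchy–Schwarz inequality,
$$(1-5\epsilon/8)\sigma\le\int_{\{g^Tw>\theta^*\}}f\,d\nu_\eta\le\sigma.$$

On $\mathcal A_t$, the sets $\{g^Tw>\theta^*\}$ and $\{g^Tw>\underline\theta_t\}$ differ by $\nu_\eta$-measure at most $s_t$. Hence, on $\mathcal A_t$,
$$\tfrac38\epsilon\sigma s_t-O(s_t^2)\le G_{\eta+s_tv}(\underline\theta_t)-\alpha\le\sigma s_t+O(s_t^2).$$
Since $\sigma\le1/2$, we get $\mathcal A_t\subseteq\mathcal B_t(\eta+s_tv,c)$ for rational $0<c\le\epsilon\sigma/4$ and large $t$.

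The likelihood ratio of $\mathbb P_{\eta+s_tv}$ to $\mathbb P_\eta$ on $\mathcal F_t$ is $\mathcal L_t=\prod_{i<t}(1+s_tf(w_i))$. Under $\mathbb P_\eta$, its logarithm has mean $-\|f\|_{L^2(\nu_\eta)}^2\log\log t+o(1)$ and variance $O(\log\log t)$. Chebyshev's inequality gives $\mathbb P_\eta(\mathcal L_t<1/\log t)\to0$. Therefore
$$\mathbb P_\eta(\mathcal A_t)\le o(1)+\log t\cdot\mathbb P_{\eta+s_tv}\big(\mathcal B_t(\eta+s_tv,c)\big).$$
The right side is negligible by (21) and Kronecker's lemma. ∎

Fix $\eta$ such that Lemma 6 holds for every $j$. The law $\nu_\eta$ inherits Assumption 2 from $\nu_0$. Fix $\epsilon\in(0,1)$ and an integer $I$. For large $T$, put
$$T_i=\lfloor iT/I\rfloor\quad(0\le i\le I),\qquad\vartheta^i=q\big(\alpha-(1-\epsilon)s_{T_i}\sigma\big)\quad(1\le i\le I).$$

Let $\mathcal D_T$ be the union of the events $\mathcal A_{T_i}$ over $1\le i\le I$ and all constraints. For each $i$, the map $T\mapsto T_i$ is at most $I$-to-one, and $T_i\le T$. So $\mathbb P_\eta(\mathcal D_T)$ is negligible.

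On $\mathcal S\setminus\mathcal D_T$, we have $\theta_t\ge\vartheta^i$ for all $t\le T_i$. Let $\tau'$ be the almost surely finite time from which $(x_t,u_t)\in\Gamma(\theta_t)$. On the same event, $(x_t,u_t)\in\Gamma(\vartheta^i)$ whenever $\tau'\le t<T_i$.

Let $V^i$ be the function in (15) for the level $\vartheta^i$. For $T_{i-1}\le t<T_i$, put
$$D_t=\mathbf 1\{(x_t,u_t)\in\Gamma(\vartheta^i)\}\big(V^i(x_{t+1})-\nu_\eta V^i(z_t)\big).$$
These are martingale differences bounded by $H$. Summing (15) shows that, on $\mathcal S\setminus\mathcal D_T$,
$$R_T\ge\sum_{i=1}^I(T_i-T_{i-1})\,\varphi\big((1-\epsilon)s_{T_i}\big)+\sum_{t<T}D_t-(I+1)H-(\bar\ell+H)\tau'.$$

Divide by $Ts_T^b$. The last three terms tend to zero in probability. The first tends to
$$\lambda(1-\epsilon)^b\,\frac1I\sum_{i=1}^I(i/I)^{-b/2},$$
which exceeds $\lambda/(1-b/2)-\varepsilon/2$ for small $\epsilon$ and large $I$. The probability in (13) is therefore at most $\mathbb P_\eta(\mathcal D_T)+o(1)$, which is negligible. ∎

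## Appendix B. Extension to a Polytopic Implementation

The set $\Gamma(\theta)$ need not be a polytope, and the tree in (10) is large. A grid removes both difficulties when the tube is strictly feasible. Assume hypothesis (b), that $\Omega$ is a polytope, and that for a known $\epsilon>0$ the set $\mathcal E'=(1+\epsilon)\mathcal E$ satisfies $\mathcal E'\subseteq\mathcal X\cap\Omega$ and $K\mathcal E'\subseteq\mathcal U$.

In epoch $k$, write $M=M_k$ and $a=\epsilon a_w/M$. Let $\varrho$ be the largest integer power of $2$ not exceeding $a/(3M)$. Let $S_k$ be the largest subset $S$ of $\Omega\cap\varrho\mathbb Z^n$ in which every point admits $u\in\mathcal U$ with
$$g_j^Tz\le h_j-\theta_j^k\quad\forall j,\qquad z\oplus\mathcal W\subseteq\operatorname{conv}S.\tag{22}$$
It is found by repeatedly deleting the points that fail this linear feasibility test. The grids refine and the levels decrease, so $S_k\subseteq S_{k+1}$.

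On $\mathcal C'=\operatorname{conv}S_k$, define $\mathcal T_\pi$ using the constraints $u\in\mathcal U$ and (22). Let
$$\Pi f(x)=\min\Big\{\sum_{y\in S_k}c_yf(y):c_y\ge0,\ \sum_yc_y=1,\ \sum_yc_yy=x\Big\}.$$
The modified scheme leaves the tube mode once $x_t\in\mathcal C'$. From then on, it applies the minimizer in $\mathcal T_{\hat\nu_k}\big((\Pi\mathcal T_{\hat\nu_k})^{N_k-1}0\big)(x_t)$.

**Proposition 1.** *Under these assumptions, Theorem 2 holds for the modified scheme. Apart from (4), its first $T$ steps require $T^{O(n)}$ linear and convex quadratic programs, each of size $T^{O(n)}$.*

*Proof.* The count follows from $|S_k|=O(M^{2n})$ and $N_k=O(M)$.

The operator $\Pi$ is monotone and commutes with adding constants. Also, $\Pi f$ is convex, $\Pi f\le\sup f$, and $\Pi f\ge f$ when $f$ is convex. So Lemma 3 holds, with the same proof, for the fixed points of $\Pi\mathcal T_\pi$. Lemma 4 follows. The first inequality in (20) holds because $\mathcal T_{\hat\nu}\hat V\le\hat V$.

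The pairs in $\mathcal C'\times\mathcal U$ that satisfy (22) form a $\theta^k$-invariant set. The scheme therefore remains feasible and stays in $\Gamma(\theta^k)$. It remains to show that $\mathcal E\subseteq\mathcal C'$ and to supply a comparison trajectory for Lemma 5.

Let $s=1/M$, let $\mathbb B(y)$ be the ball of radius $y$ around the origin, and put
$$\mathcal C^\circ=(1-s)\mathcal C(\theta^k)\oplus s\mathcal E,\qquad\mathcal C^+=(1-s)\mathcal C(\theta^k)\oplus s\mathcal E'.$$
Since $\mathcal W\subseteq\mathcal E$, we have $\mathcal C^\circ\oplus\mathbb B(a)\subseteq\mathcal C^+$.

Mix an input from $\Gamma(\theta^k)$ with the feedback $K$, using the weights $1-s$ and $s$. This gives each point of $\mathcal C^+$ an input in $\mathcal U$ that satisfies (3) and $z\oplus\mathcal W\oplus\mathbb B(a)\subseteq\mathcal C^+$. Every point is a convex combination of the corners of its grid cell, and $\varrho\le a$. Hence all grid points of $\mathcal C^+$ belong to $S_k$, and
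$$\mathcal E\subseteq\mathcal C^\circ,\qquad\mathcal C^\circ\oplus\mathbb B(a-\varrho)\subseteq\mathcal C'.$$

As the comparison trajectory, take $(1-s)(x_t^*,u_t^*)+s(e_t,Ke_t)$, where $e_{t+1}=A_{cl}e_t+w_t$ and $e_0=0$. Its state stays in $\mathcal C^\circ$, it satisfies (22), and its stage cost is at most $\ell_t^*+\bar\ell/M$.

Let $x\in\mathcal C^\circ$, and let $y$ be a corner of its grid cell. Then $y\in S_k$ and $y\oplus\mathbb B(a-2\varrho)\subseteq\mathcal C'$. On $\mathcal G$, the argument for (14) gives
$$\mathcal T_{\hat\nu}\hat V(y)-\mathcal T_{\hat\nu}\hat V(x)\le\frac{(\bar\ell+2H)\varrho}{a-2\varrho}\le\frac CM.$$
Thus $\hat V(x)=\Pi\mathcal T_{\hat\nu}\hat V(x)\le\mathcal T_{\hat\nu}\hat V(x)+C/M$. So the second inequality in (20) holds for the comparison trajectory up to $C/M$.

These $O(1/M)$ errors change only the constant in Lemma 5. The rest of the proof of Theorem 2 applies unchanged. ∎
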